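\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\title{The projection complexity of black-box optimization\\ over smooth convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many infeasible points must be projected in order to minimize a black-box function that can be evaluated only on a smooth convex set. The gradient of the objective is bounded by $G$ and $L$-Lipschitz, and a ball of radius $r$ rolls freely inside the set. The problem constants and one such ball are known, evaluations are exact, and feasible points are not charged a projection. We show that the cost is governed by $\Lambda=\min\{L,G/r\}$, that is, by the smoother of the objective and the boundary. For small $\eps$, an $\eps$-stationary point can be found with $O(\Lambda\Delta/\eps^2)$ projections, where $\Delta$ bounds the initial optimality gap. For convex objectives on sets of radius $D\ge 2r$, an $\eps$-minimizer can be found with $O(D\sqrt{\Lambda/\eps})$ projections. The numbers of function evaluations are of the same order as for the usual finite-difference methods, up to a logarithm in the convex case. In high dimension, both projection bounds are optimal up to absolute constants among all randomized methods that use subexponentially many evaluations. With $\Lambda=G/r$, the bounds extend to merely Lipschitz objectives, using randomization and, in the nonconvex case, a Goldstein-type criterion.
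\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C60, 90C30, 90C25

\section{Introduction}
\label{sec:intro}

The subject of this paper is the problem
\begin{equation}
\label{eq:P}
\begin{aligned}
\min\ & f(x)\\ \text{s.t. }& x\in C,
\end{aligned}
\end{equation}
where $C\subset\R^n$ is a compact convex set with a smooth boundary, and both $f$ and $C$ are black boxes. Values of $f$ are available on $C$ only, and its derivatives are not available at all. The set is accessed through its Euclidean projection $P_C$.

Several derivative-free methods combine projections with feasible evaluations. They include an unconstrained reformulation \cite{galvan}, model-based trust-region methods \cite{hough} and a hybrid of direct search and simplex gradients \cite{custodio}. Jia, Lapucci and Mansueto \cite{jia} observed that smoothness of the boundary allows a particularly simple method, in which one only polls projected coordinate steps. They assess algorithms by two costs: the number $n_f$ of function evaluations and the number $n_p$ of infeasible points that are projected. The second cost matters as soon as a projection requires a call to a solver, as in their experiment on an ellipsoid. Their analysis is asymptotic, so it does not say how small $n_p$ can be, or whether smoothness of the boundary reduces it.

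Upper bounds on $n_p$ come from the first-order literature. Let $\nabla f$ be $L$-Lipschitz and bounded by $G$. The projected gradient method finds an $\eps$-stationary point with $O(L\Delta/\eps^2)$ projections, where $\Delta$ is the initial optimality gap. For convex $f$ and a set of radius $D$, its accelerated version finds an $\eps$-minimizer with $O(D\sqrt{L/\eps})$ projections \cite{nesterov}. Both bounds deteriorate as $L$ grows. For Lipschitz convex functions on arbitrary convex sets, Thekumparampil et al.\ \cite{mopes} obtained $O(GD/\eps)$ projections, using subgradients at points outside $C$. For Lipschitz nonconvex functions, Buzaglo and Kornowski \cite{buzaglo} reach $(\delta,\eps)$-Goldstein stationarity with $\widetilde O(G^2\Delta/(\delta\eps^3))$ projections, even with stochastic gradients. Both papers leave the optimal number of projections open. Methods that project only once \cite{mahdavi} query a constraint function at every iteration and evaluate the objective outside $C$.

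Smoothness of the set is known to help with other oracles, such as gauges and constraint gradients \cite{levy,liugrimmer}. In contrast, Pokutta \cite{pokutta} recently proved that it does not improve the order of the number of linear minimizations.

Our contribution is to determine the optimal order of $n_p$ for sets inside which a ball of radius $r$ rolls freely. The answer depends on
\begin{equation}
\label{eq:Lambda}
\Lambda=\min\{L,\;G/r\}.
\end{equation}
For small $\eps$ and in high dimension, among randomized methods with subexponentially many evaluations, the optimal number of projections is
\[
\Theta\!\left(\frac{\Lambda\Delta}{\eps^2}\right)\ \text{ for $\eps$-stationarity},\qquad
\Theta\!\left(D\sqrt{\frac{\Lambda}{\eps}}\right)\ \text{ for $\eps$-optimality, if $f$ is convex and $D\ge 2r$}.
\]
The upper bounds are Theorems \ref{thm:nc} and \ref{thm:cv}, and the lower bounds are Theorems \ref{thm:lbcv} and \ref{thm:lbnc}. Thus, as far as projections are concerned, a smooth boundary is a full substitute for a smooth objective. The saving does not raise the order of $n_f$ above that of finite-difference projected gradient methods, except for a logarithm in the convex case.

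The bounds persist for merely Lipschitz objectives (Corollary \ref{cor:lip}). On smooth sets, this improves the order $\eps^{-1}$ of \cite{mopes} to the optimal $\eps^{-1/2}$, using only feasible function values. In the nonconvex case it gives a number of projections that does not depend on the Goldstein radius $\delta$. The criterion used there is that of \cite{liu24}, which is weaker than that of \cite{buzaglo}.

The algorithms rest on the fact that projecting an infeasible point reveals a ball contained in $C$, on which one can work with no further calls to $P_C$. Inner approximation by balls is the idea of the moving balls method of Auslender, Shefi and Teboulle \cite{mba}, which builds new balls from constraint gradients at every iteration. Skipping an expensive oracle is the idea of Lan's gradient sliding \cite{lan}, and our acceleration follows the inexact proximal scheme of Monteiro and Svaiter \cite{ms}. The difficulty here is that the oracle gives no normal vector until a trial point leaves $C$. The key step, Proposition \ref{prop:key}, shows that the ball revealed by the \emph{first} such point is already accurate enough for a whole proximal step, however large $L$ is.

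The lower bounds use randomly rotated chain functions as in Carmon et al.\ \cite{carmon}, with links divided between two oracles as in Woodworth and Srebro \cite{woodworth}. Two additions are needed. We show that feasible evaluations cannot replace a projection, even if they return gradients. We also insert checkpoints in the chain, which keep the gradient of the nonconvex instance below $G$.

It is important to state the scope of these results. We assume exact evaluations and known constants. Our methods use finite differences and are not pattern searches. The rolling ball condition is stronger than the $C^1$ condition of \cite{jia}. Finally, as in \cite{jia}, a point that turns out to be feasible does not count towards $n_p$.

Section \ref{sec:set} describes the feasible sets and the oracle model. Section \ref{sec:tools} collects the tools for searching within a feasible subset. The algorithms are presented and analyzed in Section \ref{sec:alg}, and the lower bounds are proved in Section \ref{sec:lb}. Section \ref{sec:concl} contains concluding remarks.

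\section{The feasible set and the oracle model}
\label{sec:set}

Let $\B$ be the closed unit ball of $\R^n$. Unless otherwise stated, we assume the following:
\begin{enumerate}
\item[(a1)] $C=K+r\B$ for some compact convex set $K$ and some $r>0$;
\item[(a2)] $0\in K$, so that the ball $r\B$ is known to be feasible;
\item[(a3)] $f$ is continuously differentiable on $C$, where $\|\nabla f\|\le G$ and $\nabla f$ is $L$-Lipschitz.
\end{enumerate}
The set $K$ is not known. Sets satisfying (a1) are smooth in the sense of \cite{jia}, with defining function $\operatorname{dist}(x,K)^2-r^2$. We write $N_S(x)$ and $T_S(x)$ for the normal and tangent cones of a convex set $S$ at $x$.

\begin{proposition}
\label{prop:geom}
Let $C$ satisfy (a1), let $\nu\in N_C(b)$ be a unit vector, and put $B(b,\nu)=b-r\nu+r\B$.
\begin{enumerate}[(i)]
\item We have $b-r\nu\in K$ and $\nu\in N_K(b-r\nu)$. In particular,
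\[B(b,\nu)\subseteq C\subseteq\{x\mid \nu^T(x-b)\le0\}.\]
\item If $\nu'\in N_C(b')$ is a unit vector, then $\|\nu-\nu'\|\le\|b-b'\|/r$.
\item If $p$ is normal to $B(b,\nu)$ at $x$ and $\mu=\|p\|$, then
\begin{equation}
\label{eq:ball}
p=\mu\nu+\frac{\mu}{r}(x-b),\qquad \mu\,\nu^T(b-x)=\frac{\mu}{2r}\|x-b\|^2 .
\end{equation}
\item For every $z$, the point $P_C(z)$ is the projection of $z$ onto the ball $P_K(z)+r\B$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $b=q+w$ with $q\in K$ and $\|w\|\le r$. Since $q+r\nu\in C$, we have $\nu^Tw\ge r$, and so $w=r\nu$. For $q'\in K$, the inclusion $q'+r\nu\in C$ then gives $\nu^T(q'-q)\le0$. This proves (i).

By (i) and the monotonicity of $N_K$, we have $(\nu-\nu')^T(b-b'-r(\nu-\nu'))\ge0$, which gives (ii). Statement (iii) is trivial for $\mu=0$. For $\mu>0$ it follows from the fact that $p/\mu=(x-b+r\nu)/r$ is a unit vector. Finally, $\operatorname{dist}(z,C)=\max\{\operatorname{dist}(z,K)-r,0\}$, and this distance is attained on the ball in (iv).
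\end{proof}

If $z\notin C$, then $b=P_C(z)$ and $\nu=(z-b)/\|z-b\|$ satisfy the hypothesis of the proposition. We call $B(b,\nu)$ the \emph{ball revealed by $z$}.

\begin{definition}
A \emph{trial} at $z\in\R^n$ returns the point $x=P_C(z)$ and the value $f(x)$. It is \emph{infeasible} if $z\notin C$. An \emph{algorithm} knows $n$ and the constants of the problem class. It chooses each trial by a measurable rule from the previous answers and a random seed, and it outputs one of the returned points. We denote by $n_f$ the number of trials and by $n_p$ the number of infeasible trials.
\end{definition}

Every point found to be infeasible is counted, so locating the boundary by bisection is not free. We consider two classes of problems satisfying (a1)--(a3).
\begin{itemize}
\item In the \emph{convex class}, $f$ is convex and $C\subseteq D\B$. The goal is $f(x)-\min_Cf\le\eps$.
\item In the \emph{nonconvex class}, a point $x^0\in C$ with $f(x^0)-\min_Cf\le\Delta$ is given. The goal is approximate stationarity.
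\end{itemize}
With $\Lambda$ as in \eqref{eq:Lambda}, we measure stationarity by
\begin{align*}
\chi(x)&=\|P_{T_C(x)}(-\nabla f(x))\|=\min_{p\in N_C(x)}\|\nabla f(x)+p\|,\\
\rho(x)&=\Lambda\,\|x-P_C(x-\nabla f(x)/\Lambda)\|.
\end{align*}
The first quantity is the one used in \cite{jia}, and the second is the norm of the gradient mapping. Since $x=P_C(x+p/\Lambda)$ for $p\in N_C(x)$, nonexpansiveness of $P_C$ gives $\rho(x)\le\chi(x)$.

\section{Searching within feasible subsets}
\label{sec:tools}

The tools in this section are standard, and we state them in the form needed later. We call $g$ a \emph{$\tau$-gradient} of $\varphi$ at $x$ if $\|g-\nabla\varphi(x)\|\le\tau$.

\begin{lemma}
\label{lem:fd}
For every $x\in C$ and $\tau>0$, a $\tau$-gradient of $f$ at $x$ can be computed with $n+1$ trials, all of them feasible.
\end{lemma}
\begin{proof}
For $\theta\in(0,1]$, the points $x'=(1-\theta)x$ and $x'+\theta re_i$ belong to $C$ by (a2). The vector with entries $(f(x'+\theta re_i)-f(x'))/(\theta r)$ is within $L\theta(\|x\|+\sqrt n\,r/2)$ of $\nabla f(x)$. It suffices to take $\theta$ small.
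\end{proof}

\begin{lemma}
\label{lem:step}
Let $S\subseteq C$ be closed and convex, and let $\nabla\varphi$ be $L'$-Lipschitz on $C$. Let $g$ be a $\tau$-gradient of $\varphi$ at $y\in S$, and put
\[x=P_S(y-g/L'),\qquad v=L'(y-x),\qquad p=v-g.\]
Then:
\begin{enumerate}[(i)]
\item $p\in N_S(x)$ and $\|\nabla\varphi(x)+p\|\le2\|v\|+\tau$;
\item $\varphi(x)\le\varphi(y)-(\|v\|/2-\tau)\|x-y\|$;
\item if $\varphi$ is convex, then $\varphi(u)\ge\varphi(x)+v^T(u-y)+\|v\|^2/(2L')-\tau\|u-x\|$ for all $u\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inclusion in (i) is the optimality condition of the projection. The estimate follows from $\|\nabla\varphi(x)-g\|\le\|v\|+\tau$. The inclusion also gives
\[\nabla\varphi(y)^T(u-x)\ge v^T(u-x)-\tau\|u-x\|\qquad\forall\,u\in S.\]
Moreover, $\varphi(x)\le\varphi(y)+\nabla\varphi(y)^T(x-y)+\|v\|^2/(2L')$. These two inequalities give (ii) on taking $u=y$. They give (iii) when combined with $\varphi(u)\ge\varphi(y)+\nabla\varphi(y)^T(u-y)$.
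\end{proof}

Acceleration requires only an inequality of the type (iii), however $x$ and $v$ were obtained.

\begin{definition}
\label{def:step}
A pair $(x,v)\in S\times\R^n$ is a \emph{$(\lambda,\delta)$-step} for $\varphi$ on $S$ at $y\in S$ if
\[\varphi(u)\ge\varphi(x)+v^T(u-y)+\frac{\lambda}{2}\|v\|^2-\delta\qquad\forall\,u\in S.\]
\end{definition}

Starting from $x^0=w^0\in S$ and $A_0=0$, let $a_k>0$ solve $a_k^2=\lambda(A_k+a_k)$, put $A_{k+1}=A_k+a_k$, and iterate
\begin{equation}
\label{eq:acc}
y^k=\frac{A_kx^k+a_kw^k}{A_{k+1}},\qquad (x^{k+1},v^k)\ \text{a $(\lambda,\delta)$-step at }y^k,\qquad w^{k+1}=P_S(w^k-a_kv^k).
\end{equation}
All the points $x^k$, $y^k$, $w^k$ lie in $S$.

\begin{proposition}
\label{prop:acc}
If $\hat u$ minimizes $\varphi$ on $S$, then $\lambda k^2/4\le A_k\le\lambda k^2$ and
\[A_k\big(\varphi(x^k)-\varphi(\hat u)\big)+\tfrac12\|w^k-\hat u\|^2\le\tfrac12\|x^0-\hat u\|^2+kA_k\delta.\]
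\end{proposition}

Restarting \eqref{eq:acc} yields a solver for proximal subproblems. We shall need the fact that its iterates never move much farther from the solution than the starting point.

\begin{lemma}
\label{lem:inner}
Consider a problem in the convex class. Let $y\in C$, $\lambda\ge1/L$, $\xi>0$ and $\varphi=f+\|\cdot-y\|^2/(2\lambda)$. Let $\hat u$ minimize $\varphi$ on a closed convex set $S\subseteq C$. There is a procedure $\operatorname{Inner}(S,u^0)$, started at $u^0\in S$ and accessing $S$ only through $P_S$, such that:
\begin{enumerate}[(i)]
\item it uses $O(\sqrt{\lambda L}\,\log(2+LD/\xi))$ projections onto $S$ and approximate gradients at points of $S$;
\item every projection it computes lies within distance $\|u^0-\hat u\|+\lambda\xi$ of $\hat u$;
\item it returns $x\in S$ and $p\in N_S(x)$ with $\|\nabla\varphi(x)+p\|\le\xi$.
\end{enumerate}
\end{lemma}

The last two results are proved in Appendix \ref{sec:app}.

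\section{The algorithmic scheme}
\label{sec:alg}

Both methods follow one rule. They take projected steps on $C$ until a trial is infeasible, and then continue for a while on the ball revealed by that trial. Projections onto this ball are computed in closed form.

\subsection{Nonconvex objectives}

Algorithm \ref{alg:nc} keeps the ball until the iterates have moved a distance $\ell$ from the point at which it touches the boundary.

\begin{algorithm}[ht]
\caption{Inscribed ball method}
\label{alg:nc}
\begin{algorithmic}[1]
\REQUIRE $x^0\in C$, $\tau=\eps/50$, $\ell=\tau/\Lambda$.
\STATE set mode = \textit{global}
\FOR{$k=0,1,\ldots$}
\STATE compute a $\tau$-gradient $g^k$ of $f$ at $x^k$ and set $z^k=x^k-g^k/L$
\STATE set $x^{k+1}=P_C(z^k)$ in global mode, and $x^{k+1}=P_{B(b,\nu)}(z^k)$ in local mode
\IF{$L\|x^{k+1}-x^k\|\le4\tau$}
\RETURN $x^{k+1}$
\ELSIF{mode = \textit{global}, $x^{k+1}\ne z^k$ and $L>\Lambda$}
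\STATE let $B(b,\nu)$ be the ball revealed by $z^k$ and set mode = \textit{local}
\ELSIF{mode = \textit{local} and $\|x^{k+1}-b\|>\ell$}
\STATE set mode = \textit{global}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:nc}
Consider a problem in the nonconvex class, and let $0<\eps\le G$. Algorithm \ref{alg:nc}, followed by one final trial, produces $\bar x\in C$ with $\rho(\bar x)\le\eps$, and
\[n_p\le2+\frac{2500\,\Lambda\Delta}{\eps^2},\qquad n_f\le1+(n+2)\left(1+\frac{625\,L\Delta}{\eps^2}\right).\]
If also $\eps\le G^2/(Lr)$, the final trial can be chosen so that $\chi(\bar x)\le\eps$.
\end{theorem}
\begin{proof}
Each $x^k$ belongs to the set onto which $z^k$ is projected, and this set is contained in $C$. By Lemma \ref{lem:step}(ii), every iteration that does not stop satisfies
\[f(x^k)-f(x^{k+1})\ge\tau\|x^{k+1}-x^k\|>4\tau^2/L.\]
There are therefore at most $L\Delta/(4\tau^2)$ such iterations, and their steps have total length at most $\Delta/\tau$. Together with Lemma \ref{lem:fd}, this gives the bound on $n_f$, and also the bound on $n_p$ when $L=\Lambda$. If $L>\Lambda$, the iterates travel more than $\ell$ between two consecutive infeasible trials. The loop then makes at most $1+\Delta/(\tau\ell)=1+\Lambda\Delta/\tau^2$ infeasible trials.

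Let $x$ be the returned point and $S$ the set used in the last iteration. Lemma \ref{lem:step}(i) provides a known vector $p\in N_S(x)$ such that $e=\nabla f(x)+p$ has norm at most $9\tau$. If the mode is global or $p=0$, then $\chi(x)\le9\tau$, and we make the final trial at $x$.

In the remaining case we have
\[\Lambda=G/r<L,\qquad 0<\mu=\|p\|\le2G,\qquad \|x-b\|\le\ell+4\tau/L\le5\ell.\]
By \eqref{eq:ball},
\[x-\nabla f(x)/\Lambda=(b+\mu\nu/\Lambda)+(1+\mu/G)(x-b)-e/\Lambda.\]
Since $P_C(b+\mu\nu/\Lambda)=b$, nonexpansiveness gives $\rho(x)\le4\Lambda\|x-b\|+9\tau\le29\tau$. A final trial at $x$ thus proves the first claim.

Suppose now that $\eps\le G^2/(Lr)$. Then \eqref{eq:ball} gives $\nu^T(b-x)\le25\ell^2/(2r)\le\tau/(4L)$. Hence $z=x+(\tau/L)\nu$ violates the supporting halfspace at $b$. We make the final trial at $z$. It returns a boundary point $\bar x$, with unit normal $\bar\nu$, such that $\|\bar x-x\|\le\tau/L\le\ell$. By Proposition \ref{prop:geom}(ii) and \eqref{eq:ball},
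\[\|\mu\bar\nu-p\|\le\frac{\mu}{r}\big(\|\bar x-b\|+\|x-b\|\big)\le2\Lambda\cdot11\ell=22\tau.\]
Therefore $\chi(\bar x)\le\|\nabla f(\bar x)+\mu\bar\nu\|\le\tau+9\tau+22\tau\le\eps$.
\end{proof}

\subsection{Convex objectives}

A projected gradient step satisfies Definition \ref{def:step} with $\lambda=1/L$. We now obtain $\lambda=r/(64G)$ at the price of a single infeasible trial. In Algorithm \ref{alg:cv}, the procedure of Lemma \ref{lem:inner} is applied to $\varphi=f+\|\cdot-y\|^2/(2\lambda)$.

\begin{algorithm}[ht]
\caption{Proximal step with one infeasible trial}
\label{alg:cv}
\begin{algorithmic}[1]
\REQUIRE $y\in C$, $\lambda=r/(64G)$, $0<\xi\le G/2$.
\STATE run $\operatorname{Inner}(C,y)$, and abort it at the first infeasible trial
\IF{the run ended with a pair $(x,p)$ and no infeasible trial}
\RETURN $x$ and $v=(y-x)/\lambda$
\ENDIF
\STATE let $B(b,\nu)$ be the ball revealed by the infeasible trial
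\STATE set $(x,p)=\operatorname{Inner}(B(b,\nu),b)$
\RETURN $x$ and $v=(y-x)/\lambda-p+\|p\|\nu$
\end{algorithmic}
\end{algorithm}

The last line replaces the normal $p$ of the ball by a multiple of $\nu$. In this way the point $x$ is feasible because of the ball, while the lower estimate of $f$ holds on all of $C$ because of the supporting halfspace.

\begin{proposition}
\label{prop:key}
Consider a problem in the convex class with $L\ge64G/r$. Algorithm \ref{alg:cv} makes at most one infeasible trial and returns a $(\lambda,3D\xi)$-step for $f$ on $C$ at $y$.
\end{proposition}
\begin{proof}
The count follows from Lemma \ref{lem:fd} and $B(b,\nu)\subseteq C$. Put
\[e=\nabla\varphi(x)+p=\nabla f(x)+(x-y)/\lambda+p,\qquad\text{so that }\|e\|\le\xi.\]
If no trial is infeasible, then $p\in N_C(x)$, and convexity gives $f(u)\ge f(x)+v^T(u-x)-2D\xi$ on $C$. Since $v^T(y-x)=\lambda\|v\|^2$, the claim follows.

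Assume that a trial is infeasible, and let $\hat x$ minimize $\varphi$ on $C$. From $\hat x=P_C(y-\lambda\nabla f(\hat x))$ and $y\in C$ we get $\|\hat x-y\|\le\lambda G$. The point $b$ is one of the projections computed by $\operatorname{Inner}(C,y)$, so Lemma \ref{lem:inner}(ii) gives
\begin{equation}
\label{eq:bclose}
\|b-\hat x\|\le\|y-\hat x\|+\lambda\xi .
\end{equation}

We first bound $\mu=\|p\|$. Since $p$ is normal to the ball at $x$, and $b$ belongs to the ball,
\[\lambda\mu=\operatorname{dist}(x+\lambda p,B(b,\nu))\le\|x+\lambda p-b\|=\|y-b-\lambda\nabla f(x)+\lambda e\|\le3\lambda G+2\lambda\xi.\]
Thus $\mu\le4G$, and $\kappa=\lambda\mu/r$ satisfies $\kappa\le1/16$.

Next we compare $d=\|x-b\|$ with $\|x-y\|$. By the supporting halfspace and \eqref{eq:ball},
\begin{equation}
\label{eq:half}
\mu\,\nu^T(u-x)\le\mu\,\nu^T(b-x)=\frac{\kappa d^2}{2\lambda}\qquad\forall\,u\in C.
\end{equation}
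Let $E=\|x-\hat x\|$. The function $\varphi$ is $1/\lambda$-strongly convex and $\nabla\varphi(\hat x)^T(x-\hat x)\ge0$. Using also \eqref{eq:ball} and \eqref{eq:half}, we obtain
\[E^2\le\lambda\nabla\varphi(x)^T(x-\hat x)=\lambda e^T(x-\hat x)+\lambda p^T(\hat x-x)\le(\lambda\xi+\kappa d)E+\frac{\kappa d^2}{2}.\]
It follows that $E\le\lambda\xi+(\kappa+\sqrt{\kappa/2})\,d\le\lambda\xi+d/4$. By \eqref{eq:bclose},
\[d\le E+\|\hat x-b\|\le2E+\|x-y\|+\lambda\xi\le d/2+\|x-y\|+3\lambda\xi.\]
Hence $d^2\le8\|x-y\|^2+72\lambda^2\xi^2$. Since $\kappa+\kappa^2\le1/8$, we conclude that
\begin{equation}
\label{eq:rel}
(\kappa+\kappa^2)d^2\le\|x-y\|^2+9\lambda^2\xi^2 .
\end{equation}

Finally, we have $\nabla f(x)=v-\mu\nu+e$, and \eqref{eq:ball} gives $y-x-\lambda v=\kappa(x-b)$. For $u\in C$, convexity and \eqref{eq:half} therefore yield
\begin{align*}
f(u)&\ge f(x)+v^T(u-x)-\frac{\kappa d^2}{2\lambda}-2D\xi\\
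&=f(x)+v^T(u-y)+\frac\lambda2\|v\|^2+\frac{\|x-y\|^2-(\kappa+\kappa^2)d^2}{2\lambda}-2D\xi .
\end{align*}
By \eqref{eq:rel}, the last fraction is at least $-9\lambda\xi^2/2$. This is at least $-D\xi$, because $\lambda\xi\le r/128$ and $r\le D$.
\end{proof}

\begin{theorem}
\label{thm:cv}
For the convex class and $0<\eps\le\min\{\Lambda D^2,GD\}$, a deterministic algorithm finds $x\in C$ with $f(x)-\min_Cf\le\eps$ using
\[n_p\le34\,D\sqrt{\frac\Lambda\eps},\qquad n_f=O\!\left(nD\sqrt{\frac L\eps}\,\log\frac{2LD^2}{\eps}\right).\]
\end{theorem}
\begin{proof}
Let $\lambda=1/(64\Lambda)$, $k=\lceil16D\sqrt{\Lambda/\eps}\,\rceil$ and $\delta=\eps/(2k)$. Run $k$ iterations of \eqref{eq:acc} for $f$ on $C$, starting at $0$. By Proposition \ref{prop:acc},
\[f(x^k)-\min_Cf\le\frac{2D^2}{\lambda k^2}+k\delta\le\eps.\]
If $L\le64\Lambda$, the required steps are given by Lemma \ref{lem:step}(iii), with $L'=64\Lambda$ and $\tau=\delta/(2D)$. Otherwise $\Lambda=G/r$, and they are given by Proposition \ref{prop:key} with $\xi=\delta/(3D)\le G/2$.

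Each iteration makes at most two infeasible trials, one for the step and one for the update of $w$. Thus $n_p\le2k$. In the first case $n_f=O(nk)$. In the second, Lemmas \ref{lem:fd} and \ref{lem:inner} give $n_f=O(nk\sqrt{\lambda L}\log(2+6kLD^2/\eps))$. Both are within the stated bound, because $k\le17D\sqrt{\Lambda/\eps}$ and $\Lambda\le L$.
\end{proof}

\subsection{Nonsmooth objectives}

Since the bounds on $n_p$ stay finite as $L$ grows, a nonsmooth objective can be smoothed at an arbitrarily fine scale. For a Lipschitz function $f$, let $\partial_\delta f(x)$ be the closed convex hull of its gradients at the points of differentiability in $\operatorname{int}C$ within distance $\delta$ of $x$.

\begin{corollary}
\label{cor:lip}
Assume (a1), (a2) and $C\subseteq D\B$, and let $f$ be $G$-Lipschitz on $C$. Each of the following tasks is solved with probability at least $2/3$ by a randomized algorithm whose $n_f$ is polynomial in $n$, the parameters and their reciprocals.
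\begin{enumerate}[(i)]
\item If $f$ is convex and $0<\eps\le GD$, find an $\eps$-minimizer with $n_p=O(D\sqrt{G/(r\eps)})$.
\item Given $x^0\in C$ with $f(x^0)-\min_Cf\le\Delta$, $0<\eps\le G$ and $\delta>0$, find $x\in C$ such that
\[\frac Gr\left\|x-P_C\!\left(x-\frac rG\,g\right)\right\|\le\eps\quad\text{for some }g\in\partial_\delta f(x),\]
with $n_p=O(1+G\Delta/(r\eps^2))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $V$ be uniform on $\B$ and $W$ uniform on the unit sphere. For $\theta\in(0,1/2]$ and $x\in C$, put $x'=(1-\theta)x$ and $\tilde f(x)=(1-\theta)^{-1}\mathbb E f(x'+\theta rV)$. The divergence theorem gives, as in \cite{flaxman},
\[\nabla\tilde f(x)=\mathbb E\,\nabla f(x'+\theta rV)=\frac{n}{\theta r}\,\mathbb E\big[(f(x'+\theta rW)-f(x'))W\big].\]
Hence $\tilde f$ satisfies (a3) with the same $G$ and with $L=nG/(\theta r)$, so that $\Lambda=G/r$. It is convex if $f$ is. Moreover $|(1-\theta)\tilde f-f|\le2\theta GD$ on $C$, and $\nabla\tilde f(x)\in\partial_{2\theta D}f(x)$.

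For (i), take $\theta=\eps/(8GD)$ and apply Theorem \ref{thm:cv} to $\tilde f$ with accuracy $\eps/2$. For (ii), take $\theta=\min\{1/2,\delta/(2D),\Delta/(4GD)\}$ and apply Theorem \ref{thm:nc} to $\tilde f$, whose initial gap is at most $4\Delta$.

Both algorithms use the objective only through polynomially many $\tau$-gradients at feasible points, with $1/\tau$ polynomially bounded. The last formula for $\nabla\tilde f$ gives an unbiased estimate of norm at most $nG$, computed from two feasible trials. The mean of $J$ independent copies fails to be a $\tau$-gradient with probability at most $n^2G^2/(J\tau^2)$. By a union bound, a polynomial $J$ makes all estimates accurate with probability at least $2/3$. The run is cut off if it exceeds its budget.
\end{proof}

\section{Lower bounds}
\label{sec:lb}

We now show that the bounds on $n_p$ cannot be improved. Throughout this section a trial also returns $\nabla f(P_C(z))$, which can only help the algorithm.

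\subsection{A chain shared by the objective and the set}

Fix an integer $T\ge3$ and numbers $\eta,R>0$. Let $U=(u_1,\ldots,u_{2T})$ be a uniformly random orthonormal frame orthogonal to $e_1$, and write
\[t(x)=e_1^Tx,\qquad\alpha_i(x)=u_{2i-1}^Tx,\qquad\beta_i(x)=u_{2i}^Tx.\]
For $j=1,\ldots,T$ define
\[K_j=\{x\in R\B\mid t(x)\ge0,\ \ \alpha_i(x)\ge-\eta\ \text{ and }\ \alpha_i(x)-\beta_i(x)\le2\eta\ \text{ for all }i\le j\},\]
and put $C_j=K_j+r\B$. The feasible set is $C=C_T$. It satisfies (a1) and (a2) with $K=K_T$.

\begin{definition}
A continuously differentiable function $H(\alpha_1,\beta_1,\ldots,\alpha_T,\beta_T)$ is an \emph{$\eta$-chain} if, for every $j$, it does not depend on $\beta_j,\alpha_{j+1},\ldots,\beta_T$ as long as all these variables lie in $[-\eta,\eta]$.
\end{definition}

Our objectives have the form
\begin{equation}
\label{eq:hard}
f(x)=\frac G2\,t(x)+H(U^Tx),\qquad H\text{ an $\eta$-chain}.
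\end{equation}
The linear term presses the solution against the boundary. The set ties $\alpha_i$ to $\beta_i$, and the objective will tie $\beta_i$ to $\alpha_{i+1}$. The next lemma shows that crossing a tie of the first kind requires an infeasible trial.

\begin{lemma}
\label{lem:hide}
Consider an algorithm that makes at most $M$ trials, and let
\[n\ge2T+2\left(\frac{R+r}{\eta}\right)^2\log(48MT^2).\]
With probability at least $3/4$, its run on \eqref{eq:hard} either has $n_p\ge T-1$ or returns only points $x$ with $|\beta_T(x)|\le\eta$.
\end{lemma}
\begin{proof}
We may fix the random seed of the algorithm. Let $f_j$ be obtained from $f$ by setting $\beta_j,\alpha_{j+1},\ldots,\beta_T$ to zero in $H$. This function is determined by $u_1,\ldots,u_{2j-1}$. By the chain property and the continuity of the gradients,
\begin{equation}
\label{eq:agree}
f(x)=f_j(x),\quad\nabla f(x)=\nabla f_j(x)\qquad\text{if }|u_l^Tx|\le\eta\text{ for all }l\ge2j.
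\end{equation}

We define a simulated run, in phases $j=1,\ldots,T-1$. Phase $j$ starts from a history determined by $u_1,\ldots,u_{2j-1}$, which is empty for $j=1$. Continue the algorithm from this history, answering every trial $z$ with $(z,f_j(z),\nabla f_j(z))$, until it stops or reaches $M$ trials. The resulting list $\mathcal Z_j$ of new trial points is also determined by $u_1,\ldots,u_{2j-1}$.

If all these points lie in $C_j$, the simulation ends. Otherwise, cut the history at the first $z\in\mathcal Z_j$ outside $C_j$, and answer that trial with $(x,f_{j+1}(x),\nabla f_{j+1}(x))$, where $x=P_{C_j}(z)$. The new history is determined by $u_1,\ldots,u_{2j+1}$, and it starts phase $j+1$.

Consider the event that, for every phase $j$ and every $z\in\mathcal Z_j$:
\begin{enumerate}[(a)]
\item if $\|z\|\le R+r$, then $|u_l^Tz|\le\eta$ for all $l\ge2j$;
\item $|u_l^TP_{K_j}(z)|\le\eta$ and $|u_l^TP_{C_j}(z)|\le\eta$ for all $l\ge2j+1$.
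\end{enumerate}
These are at most $6MT^2$ inequalities. Each involves $u_l$ and a vector of norm at most $R+r$ that is determined by $u_1,\ldots,u_{l-1}$. Given those vectors, $u_l$ is uniform on the unit sphere of a subspace of dimension at least $n-2T$. For a uniform unit vector in $\R^d$, a fixed coordinate exceeds $s$ in absolute value with probability at most $2e^{-ds^2/2}$ \cite[Lemma 2.2]{ball}. By the choice of $n$, the event has probability at least $3/4$.

On this event, let $z\in\mathcal Z_j$. By (b), the point $P_{K_j}(z)$ satisfies the constraints with $i>j$, and so belongs to $K$. Since $K\subseteq K_j$, we get $P_K(z)=P_{K_j}(z)$. Proposition \ref{prop:geom}(iv) then gives $P_C(z)=P_{C_j}(z)$. In particular, $z\in C$ if and only if $z\in C_j$.

The simulated answers to feasible trials are correct by (a) and \eqref{eq:agree}. The answer that ends the phase is correct by (b) and \eqref{eq:agree}. By induction, the true run and the simulated run agree up to the $(T-1)$-st infeasible trial. By (a) and (b), all points returned until then satisfy $|\beta_T(x)|\le\eta$.
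\end{proof}

\subsection{Convex objectives}

\begin{theorem}
\label{thm:lbcv}
There are absolute constants $c,c'>0$ with the following property. Let
\[D\ge2r,\qquad 0<\eps\le c\min\{\Lambda D^2,\,G^2/\Lambda\},\qquad n\ge c'\left(\frac{\Lambda D^2}{\eps}\right)^{3/2}\log\frac{M\Lambda D^2}{\eps}.\]
For every algorithm with $n_f\le M$ there is a problem in the convex class on which, with probability at least $3/4$, either $n_p>cD\sqrt{\Lambda/\eps}$ or the output $x$ has $f(x)-\min_Cf>\eps$.
\end{theorem}
\begin{proof}
Let $T=\lfloor D\sqrt{\Lambda/\eps}/20\rfloor$, which is at least $3$ for small $c$. Put
\[R=\frac D2,\qquad\sigma=\frac{D}{\sqrt{8T}},\qquad\eta=\frac{\sigma}{10T},\qquad h=\frac{\sigma}{6T}.\]
Then $C\subseteq D\B$. The function $\psi(s)=\max_{0\le a\le h}(as-a^2/2)$ is convex and vanishes for $s\le0$. Its derivative is $1$-Lipschitz, with values in $[0,h]$. With the constant $\beta_0=\sigma$, define the $\eta$-chain
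\[H=\frac\Lambda2\sum_{i=1}^T\psi(\beta_{i-1}-\alpha_i-2\eta).\]
Its terms depend on disjoint sets of at most two variables. Hence $\nabla H$ is $\Lambda$-Lipschitz, and
\[\|\nabla H\|\le\frac{\Lambda h\sqrt{2T}}2=\frac{\Lambda D}{24T}\le\frac53\sqrt{\Lambda\eps}\le\frac G2\]
for small $c$. Thus \eqref{eq:hard} belongs to the convex class.

The point $\sigma\sum_lu_l-re_1$ is feasible and has value $-Gr/2$. Now let $x\in C$ satisfy $\beta_T(x)\le\eta$. Write $x=q+w$ with $q\in K$ and $\|w\|\le r$, and let $\omega=\|U^Tw\|$. Then
\[t(x)\ge-\sqrt{r^2-\omega^2}\ge-r+\frac{\omega^2}{2r},\qquad\sum_{i=1}^T(\alpha_i(x)-\beta_i(x))\le2T\eta+\sqrt{2T}\,\omega.\]
By telescoping, the arguments of $\psi$ at $x$ have sum at least
\[\sigma-(4T+1)\eta-\sqrt{2T}\,\omega\ge\sigma/2-\sqrt{2T}\,\omega.\]
Using $\psi(s)\ge hs-h^2/2$ and $G/r\ge\Lambda$, we obtain
\[f(x)+\frac{Gr}2\ge\frac\Lambda2\left(\frac{\omega^2}2-h\sqrt{2T}\,\omega+\frac{h\sigma}2-\frac{Th^2}2\right)\ge\frac\Lambda2\left(\frac{h\sigma}2-\frac{3Th^2}2\right)=\frac{\Lambda D^2}{384\,T^2}>\eps.\]
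Since $(R+r)/\eta=O(T^{3/2})$, Lemma \ref{lem:hide} applies. It proves the claim for random $U$, and hence for some fixed $U$.
\end{proof}

\subsection{Nonconvex objectives}

A chain of length $T$ of the type used in \cite{carmon} has gradients of norm about $\eps\sqrt T$. With $T$ of order $\Lambda\Delta/\eps^2$, it would satisfy (a3) only for $\Delta=O(G^2/\Lambda)$, however small $\eps$ is. We reduce $\sqrt T$ to $T^{1/4}$ by cutting the chain into blocks separated by checkpoints. Passing a checkpoint switches off all earlier blocks. Smooth indicators of progress along a chain were used for a different purpose in \cite{arjevani}.

\begin{lemma}
\label{lem:chain}
There is an absolute constant $c_0\ge8$ such that, for every integer $m\ge3$ and $T=m^2$, there is a twice continuously differentiable $\frac14$-chain $\Phi$ with
\begin{equation}
\label{eq:bounds}
-c_0m^2\le\Phi\le0,\qquad\|\nabla\Phi\|\le c_0\sqrt m,\qquad\|\nabla^2\Phi\|\le c_0 .
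\end{equation}
Moreover, at every point with $\beta_T<1$, some index $j\in\{1,\ldots,T\}$ satisfies one of the following:
\begin{enumerate}[(I)]
\item $\beta_j\le2m$ and $\partial_{\beta_j}\Phi\le-1$;
\item $\beta_j<1$, $\ \partial_{\beta_j}\Phi\le0$ and $\partial_{\alpha_j}\Phi=-5/(1+\alpha_j^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let
\[\Upsilon(s)=5\left(\frac\pi2+\arctan s\right)\in[0,16],\qquad\Gamma(s)=\int_0^s\Psi(a)\big(1-\Psi(a-2m)\big)\,da\in[0,2m+1].\]
Note that $\Gamma'\ge0$ everywhere and $\Gamma'=1$ on $[1,2m]$. With the constant $\beta_0=2m$, define for $k=0,\ldots,m-1$
\[Z_k=\sum_{i=km+1}^{(k+1)m}\Psi(\beta_{i-1})\Upsilon(\alpha_i),\qquad\pi_k=\Psi\!\left(\frac{\beta_{km}}{2m}\right),\qquad w_k=\pi_k\prod_{k<l<m}(1-\pi_l).\]
Since $\pi_0=1$, the weights $w_k$ are nonnegative and sum to one. Put $A=1+8\sup\Psi'$ and
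\[V=\sum_{k=0}^{m-1}w_kZ_k,\qquad\Phi=-V-A\sum_{k=1}^{m-1}\Gamma(\beta_{km}).\]
This is a $\frac14$-chain, because $\Psi$ and $\Gamma$ vanish on $(-\infty,1/2]$.

We check \eqref{eq:bounds}. The bound on the values follows from $0\le V\le16m$. The terms of $Z_k$ depend on disjoint variables, so $\|\nabla Z_k\|=O(\sqrt m)$ and $\|\nabla^2Z_k\|=O(1)$. The same two estimates hold for the sum involving $\Gamma$. Each $\pi_l$ depends on one variable, distinct for distinct $l$, and its first two derivatives are $O(1/m)$.

For fixed $Z_0,\ldots,Z_{m-1}$, the function $V$ is affine in each of $\pi_1,\ldots,\pi_{m-1}\in[0,1]$ and takes values in $[0,16m]$. Its first and second partial derivatives $V_l$ and $V_{ll'}$ in these variables are therefore $O(m)$. Likewise $\sum_k|\partial w_k/\partial\pi_l|\le2$, so $d_l=\sum_k(\partial w_k/\partial\pi_l)\nabla Z_k$ has norm $O(\sqrt m)$. Now
\begin{align*}
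\nabla V&=\sum_kw_k\nabla Z_k+\sum_lV_l\nabla\pi_l,\\
\nabla^2V&=\sum_kw_k\nabla^2Z_k+\sum_lV_l\nabla^2\pi_l+\sum_{l,l'}V_{ll'}\nabla\pi_l\nabla\pi_{l'}^T+\sum_l\big(\nabla\pi_l\,d_l^T+d_l\nabla\pi_l^T\big).
\end{align*}
Both sums in $\nabla V$ have norm $O(\sqrt m)$. In $\nabla^2V$, the first sum has norm $O(1)$, and the second is diagonal with entries $O(1)$. The third has at most $m^2$ nonzero entries, each $O(1/m)$. The matrix $\sum_l\nabla\pi_l\,d_l^T$ has at most $m$ nonzero rows, each of norm $O(1/\sqrt m)$. The last two sums thus have Frobenius norm $O(1)$, which proves \eqref{eq:bounds}.

Let $\beta_T<1$, and let $k$ be the largest index in $\{0,\ldots,m-1\}$ with $\beta_{km}\ge1$. We distinguish two cases.
\begin{itemize}
\item Suppose $\beta_{km}<2m$, so that $k\ge1$. Then $V$ depends on $\beta_{km}$ through $Z_k$, which is nondecreasing in it, and through $\pi_k$. The latter dependence contributes at most $16m\cdot\sup\Psi'/(2m)=A-1$ in absolute value to the derivative. Since $\Gamma'(\beta_{km})=1$, (I) holds with $j=km$.
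\item Suppose $\beta_{km}\ge2m$. Then $w_k=1$, and every $\pi_l$ with $l>k$ vanishes near the point. Since $\beta_{(k+1)m}<1$, there is a first $j\in\{km+1,\ldots,(k+1)m\}$ with $\beta_j<1$. We have $\Psi(\beta_{j-1})=1$, so $\partial_{\alpha_j}\Phi=-\Upsilon'(\alpha_j)$. The weights are locally independent of $\beta_j$, so $\partial_{\beta_j}\Phi\le0$. Thus (II) holds.\qedhere
\end{itemize}
\end{proof}

We can now prove the counterpart of Theorem \ref{thm:nc}.

\begin{theorem}
\label{thm:lbnc}
There are absolute constants $c,c'>0$ with the following property. Let
\[0<\eps\le c\min\left\{\sqrt{\Lambda\Delta},\ \frac{G^2}{\sqrt{\Lambda\Delta}}\right\},\qquad n\ge c'\left(\frac G\eps\right)^6\log\frac{MG}{\eps}.\]
For every algorithm with $n_f\le M$ there is a problem in the nonconvex class on which, with probability at least $3/4$, either $n_p>c\Lambda\Delta/\eps^2$ or the output $x$ has $\chi(x)\ge\rho(x)>\eps$.
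\end{theorem}
\begin{proof}
Set
\[\gamma=16\eps,\qquad s=\frac{c_0\gamma}\Lambda,\qquad m=\left\lfloor\frac{\sqrt{\Lambda\Delta}}{c_0\gamma}\right\rfloor,\qquad T=m^2,\qquad\eta=\frac s4,\qquad R=\frac{16G(2ms+r)}{\gamma}.\]
For small $c$ we have $m\ge3$ and $c_0^2\gamma^2m\le c_0\gamma\sqrt{\Lambda\Delta}\le G^2/4$. In particular $\gamma\le G/2$.

Take $H=\gamma s\,\Phi(\cdot/s)$ in \eqref{eq:hard}, and let $x^0=-re_1$. By \eqref{eq:bounds}, $\nabla f$ is $\Lambda$-Lipschitz and $\|\nabla f\|\le G/2+c_0\gamma\sqrt m\le G$. Since $t\ge-r$ on $C$, we also have $f(x^0)-\min_Cf\le c_0\gamma sm^2\le\Delta$. The problem therefore belongs to the nonconvex class. We claim that
\begin{equation}
\label{eq:claim}
x\in C\ \text{ and }\ \beta_T(x)\le\eta\quad\Longrightarrow\quad\chi(x)>\gamma/8=2\eps.
\end{equation}

Assume by contradiction that $\|\nabla f(x)+p\|\le\gamma/8$ for some $p\in N_C(x)$. Since $e_1^T\nabla f=G/2$, the norm $\mu=\|p\|$ lies in $[G/4,2G]$. By Proposition \ref{prop:geom}(i), there is $q\in K$ with $\|x-q\|=r$ and
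\begin{equation}
\label{eq:force}
p=\frac\mu r(x-q)\in N_K(q),\qquad\text{where }\ \frac{\mu s}r\ge\frac{\Lambda s}4\ge2\gamma .
\end{equation}
The constraints defining $K$ satisfy Slater's condition. Hence
\[p=-\zeta_0e_1+\sum_{i=1}^T\big(\zeta_i(u_{2i-1}-u_{2i})-\zeta_i'u_{2i-1}\big)+\omega q,\]
with nonnegative multipliers $\zeta_0,\zeta_i,\zeta_i',\omega$ that vanish on inactive constraints. Taking the inner product with $q$ gives $\omega R^2\le p^Tq\le2GR$, and so $\omega(2ms+r)\le\gamma/8$. The representation also gives
\begin{equation}
\label{eq:mult}
\beta_j(p)\le\omega\beta_j(q),\qquad\alpha_j(p)+\beta_j(p)\le\omega\big(\alpha_j(q)+\beta_j(q)\big)\qquad\forall\,j.
\end{equation}

Apply Lemma \ref{lem:chain} at $U^Tx/s$, and write $g=\nabla f(x)$. In case (I) we have $\beta_j(q)\le2ms+r$. Then $\beta_j(g+p)\le-\gamma+\gamma/8$, a contradiction.

In case (II) we have $\beta_j(q)\le s+r$ and $\alpha_j(q)\le\beta_j(q)+s/2$. By \eqref{eq:mult}, it follows that $\alpha_j(p)+\beta_j(p)\le\gamma/4$. Also $\alpha_j(g)\le0$ and $\beta_j(g)\le0$. There are three possibilities.
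\begin{itemize}
\item If $|\alpha_j(x)|\le2s$, then $\alpha_j(g)\le-\gamma$. Hence $\alpha_j(g+p)+\beta_j(g+p)\le-3\gamma/4$.
\item If $\alpha_j(x)<-2s$, then $\alpha_j(x-q)\le-s$. By \eqref{eq:force}, $\alpha_j(g+p)\le-2\gamma$.
\item If $\alpha_j(x)>2s$, then $\alpha_j(x-q)-\beta_j(x-q)\ge s/2$. By \eqref{eq:force}, $\alpha_j(p)-\beta_j(p)\ge\gamma$. Hence $\beta_j(g+p)\le\beta_j(p)\le-3\gamma/8$.
\end{itemize}
Each contradicts $\|g+p\|\le\gamma/8$, and \eqref{eq:claim} follows.

Now append to the algorithm one trial at $x-\nabla f(x)/\Lambda$, where $x$ is its output, and let $x^+$ be the returned point. Lemma \ref{lem:step}(i), with $L'=\Lambda$ and $\tau=0$, gives $\chi(x^+)\le2\rho(x)$. We have $m\le(G/\eps)^2$ and $r/s\le G/\eps$, so that $(R+r)/\eta=O((G/\eps)^3)$. Thus Lemma \ref{lem:hide} applies to the extended algorithm.

With probability at least $3/4$, either the original run has $n_p\ge T-2$, or $\beta_T(x^+)\le\eta$. In the latter case $\rho(x)>\eps$ by \eqref{eq:claim}. Since $T-2>c\Lambda\Delta/\eps^2$ for small $c$, the claim holds for random $U$, and hence for some fixed $U$.
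\end{proof}

\begin{remark}
For fixed parameters, the conditions on $n$ in both theorems hold for all large $n$ whenever $\log M=o(n)$. The lower bounds therefore apply to the methods of Section \ref{sec:alg}, and to any direct search or model-based method within such a budget.
\end{remark}

\begin{remark}
Taking $L=G/r$, the hard objectives are $G$-Lipschitz on $C$. Hence Corollary \ref{cor:lip}(i) is optimal in the range of Theorem \ref{thm:lbcv}. On these objectives, every $g\in\partial_\delta f(x)$ is within $G\delta/r$ of $\nabla f(x)$. For $\delta\le\eps r/G$, the criterion of Corollary \ref{cor:lip}(ii) thus implies $\rho(x)\le2\eps$. For such $\delta$, that bound is optimal whenever Theorem \ref{thm:lbnc} applies with accuracy $2\eps$.
\end{remark}

\section{Conclusions}
\label{sec:concl}

We studied the number of infeasible points that a feasible black-box method must project, on convex sets with a rolling ball of radius $r$. For small tolerances, in high dimension and with subexponentially many evaluations, this number has the order of the classical gradient complexity, with $L$ replaced by $\min\{L,G/r\}$. This holds for convex and for nonconvex objectives. The optimal order is attained by reusing the inscribed ball that each projection reveals.

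Some questions remain. We have not determined the optimal count in fixed dimension, for boundaries that are only continuously differentiable, or for the measure $\chi$ when $\eps>G^2/(Lr)$. It would also be of interest to know whether a pattern search based only on comparisons can attain the same bounds.

\appendix

\section{Proofs of Proposition \ref{prop:acc} and Lemma \ref{lem:inner}}
\label{sec:app}

\begin{proof}[Proof of Proposition \ref{prop:acc}]
The bounds on $A_k$ follow from
\[\sqrt{A_{k+1}}-\sqrt{A_k}=\frac{\sqrt{\lambda A_{k+1}}}{\sqrt{A_{k+1}}+\sqrt{A_k}}\in\left[\frac{\sqrt\lambda}2,\sqrt\lambda\right].\]
Apply Definition \ref{def:step} at $u=x^k$ with weight $A_k$, and at $u=\hat u$ with weight $a_k$. Adding the two inequalities gives
\[A_k\varphi(x^k)+a_k\varphi(\hat u)\ge A_{k+1}\varphi(x^{k+1})+a_k(v^k)^T(\hat u-w^k)+\frac{a_k^2}2\|v^k\|^2-A_{k+1}\delta.\]
The two terms containing $v^k$ add up to $\frac12\|w^k-a_kv^k-\hat u\|^2-\frac12\|w^k-\hat u\|^2$. By nonexpansiveness of $P_S$, this is at least $\frac12\|w^{k+1}-\hat u\|^2-\frac12\|w^k-\hat u\|^2$. Hence the left-hand side of the claimed inequality increases by at most $A_{k+1}\delta$ in iteration $k$. Summing gives the result.
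\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inner}]
The function $\varphi$ is $1/\lambda$-strongly convex, and its gradient is $L'$-Lipschitz with $L'=2L$. Set
\[J=\lceil4\sqrt{\lambda L'}\,\rceil,\qquad\omega=\frac{\xi}{16L'},\qquad\tau=\min\left\{\frac\xi2,\frac{L'\omega^2}{8DJ^3}\right\},\qquad\delta=2D\tau.\]
A round consists of $J$ iterations of \eqref{eq:acc}, using the $(1/L',\delta)$-steps of Lemma \ref{lem:step}(iii). The procedure performs $\lceil\log_2(2+2D/\omega)\rceil$ rounds, the first starting at $u^0$ and each later one at the last iterate $x^J$ of the previous round. It then takes one more step of Lemma \ref{lem:step} and returns the resulting pair $(x,p)$. This proves (i).

Suppose that a round starts at distance $d$ from $\hat u$. Proposition \ref{prop:acc} gives
\[\|w^j-\hat u\|^2\le d^2+2J^3\delta/L'\le d^2+\omega^2/2.\]
Lemma \ref{lem:step}(iii) with $u=\hat u$ gives
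\begin{equation}
\label{eq:fejer}
\|x^{j+1}-\hat u\|^2\le\|y^j-\hat u\|^2+2\delta/L'.
\end{equation}
Since $y^j$ is a convex combination of $x^j$ and $w^j$, induction shows that all points of the round have squared distance at most $d^2+\omega^2/2+2J\delta/L'\le d^2+\omega^2$ from $\hat u$. By strong convexity and Proposition \ref{prop:acc},
\[\|x^J-\hat u\|^2\le2\lambda\left(\frac{2L'd^2}{J^2}+J\delta\right)\le\frac{d^2}4+\frac{\omega^2}{32}.\]
After $i$ rounds, the squared distance is thus at most $4^{-i}\|u^0-\hat u\|^2+\omega^2$. After the last round it is at most $2\omega^2$, and by \eqref{eq:fejer} it is at most $3\omega^2$ after the final step.

All computed projections therefore lie within $\|u^0-\hat u\|+2\omega$ of $\hat u$. Since $2\omega\le\lambda\xi$, this proves (ii). The final step has length at most $4\omega$, so Lemma \ref{lem:step}(i) gives $\|\nabla\varphi(x)+p\|\le8L'\omega+\tau\le\xi$, which is (iii).
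\end{proof}

\end{document}
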